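\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\title{TD Convergence: A Path-Length Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Asadi, Sabach, Liu, Gottesman and Fakoor that temporal-difference (TD) learning converges when its optimization force $F_w$ exceeds its target force $F_\theta$. Each unit of distance traveled by the online parameter lowers the norm of the gradient by at least $F_w$. Each unit traveled by the target parameter raises it by at most $F_\theta$. Since the target only follows the online parameter, the total distance traveled is finite. The argument covers exact minimization and any number of gradient steps alike. It also shows that the norm of the TD gradient never increases from one iteration to the next, which answers the first open question of Asadi et al.
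\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning~\cite{sutton} is a basic method for estimating values in reinforcement learning. In its modern form~\cite{mnih} it keeps two copies of its parameters. An online parameter $w$ is trained against a frozen target parameter $\theta$, and is periodically copied into it. Asadi et al.~\cite{asadi} model this by the iteration
\[
\theta^{t+1}\approx\arg\min_w H(\theta^t,w).
\]
Their main result~\cite[Theorem 3]{asadi} compares the strong-convexity constant $F_w$ of $H$ in $w$ with the Lipschitz constant $F_\theta$ of $\nabla_wH$ in $\theta$. If $F_\theta<F_w$, the iteration converges, whether each problem is solved exactly or by $K$ gradient steps.

The existing proofs establish a contraction in parameter space. The original one combines two auxiliary propositions into a recursion for the squared distance to the fixed point. The shortest route we know~\cite{wood,werf} takes the sharp contraction property of a gradient step as an input, unrolls a perturbed recursion over the $K$ steps, sums a geometric series, and applies Banach's theorem.

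In this paper we track the norm of the gradient instead. The theorem then reduces to a telescoping sum, and neither $K$ nor a contraction factor enters the estimate. The one fact we need about a gradient step comes from comparing the values of $H$ at three points, with no use of co-coercivity or second derivatives. The whole proof consists of Section~\ref{sec:sum} and Appendix~\ref{app:steps}. The convergence rates of~\cite{asadi} are not needed for it, but we recover them afterwards from the same fact.

\section{Problem Setting}

Let $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be differentiable in its second argument, and write $g(\theta,w)=\nabla_wH(\theta,w)$. All norms are Euclidean. A \emph{fixed point} is a vector $\theta^\star$ with $g(\theta^\star,\theta^\star)=0$.

We study the two algorithms of~\cite{asadi}. In both, iteration $t$ starts from $w=\theta^t$, takes one or more \emph{steps} $w\to w^+$, and sets $\theta^{t+1}$ to the final value of $w$.
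\begin{description}
\item[Algorithm 1] takes one exact step, $w^+=\arg\min_v H(\theta^t,v)$.
\item[Algorithm 2] takes $K\ge1$ gradient steps, $w^+=w-\alpha\,g(\theta^t,w)$.
\end{description}
The assumptions are also those of~\cite{asadi}. For all values of the arguments,
\begin{align}
\|g(\theta_1,w)-g(\theta_2,w)\|&\le F_\theta\|\theta_1-\theta_2\|,\tag{A1}\\
\langle g(\theta,w_1)-g(\theta,w_2),\,w_1-w_2\rangle&\ge F_w\|w_1-w_2\|^2,\tag{A2}\\
\|g(\theta,w_1)-g(\theta,w_2)\|&\le L\|w_1-w_2\|.\tag{A3}
\end{align}
Here $F_w>0$, so the exact step is well defined. Assumption (A3) is made only for Algorithm 2. Asadi et al.\ take $\alpha=1/L$, and we allow any $0<\alpha\le1/L$.

Note that $g$ is jointly continuous. This follows from (A1) and continuity in $w$, which holds even without (A3) because a differentiable convex function on $\mathbb R^n$ has a continuous gradient~\cite[Corollary 25.5.1]{rock}. We use this only to show that a fixed point exists, which~\cite{asadi} takes as given.

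\section{The Two Forces in a Scalar Example}\label{sec:example}

For intuition, consider the counterexample of Tsitsiklis and Van Roy~\cite{tvr} with all update weight on its first state, as in~\cite[Section 4]{asadi}. With discount factor $\gamma$,
\[
H(\theta,w)=\tfrac12(w-2\gamma\theta)^2,\qquad g(\theta,w)=w-2\gamma\theta,\qquad F_w=1,\quad F_\theta=2\gamma .
\]
Start at $w=\theta$ and move $w$ a distance $\ell$ toward the minimizer, without passing it. This lowers $|g|$ by $\ell$. Copying $w$ into $\theta$ then raises $|g|$ by $2\gamma\ell$. The net change is $-(F_w-F_\theta)\ell$, however many steps were used to cover the distance. We now show that no $H$ satisfying our assumptions does worse.

\section{Convergence with General $H$}

\begin{theorem}\label{thm}
Assume (A1), (A2) and $F_\theta<F_w$. Let $\{\theta^t\}$ be generated from any $\theta^0$ by Algorithm 1, or by Algorithm 2 under (A3) with $0<\alpha\le1/L$. Then there is exactly one fixed point $\theta^\star$, and $\theta^t\to\theta^\star$. Moreover, $r_t:=\|g(\theta^t,\theta^t)\|$ is non-increasing in $t$.
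\end{theorem}

The proof rests on one inequality, which holds for both kinds of step when the target is frozen at $\theta$:
\begin{equation}\label{eq:step}
\|g(\theta,w^+)\|\le\|g(\theta,w)\|-F_w\|w^+-w\|.
\end{equation}
We state it for each algorithm and then deduce the theorem. The propositions are proved in the appendix.

\subsection{Exact Steps (Algorithm 1)}

\begin{proposition}\label{prop:exact}
Under (A2), an exact step from any $w$ satisfies~\eqref{eq:step}.
\end{proposition}

Here the left side of~\eqref{eq:step} is zero, and the claim is a direct consequence of (A2).

\subsection{Gradient Steps (Algorithm 2)}

\begin{proposition}\label{prop:grad}
Under (A2) and (A3), a gradient step from any $w$ with $0<\alpha\le1/L$ satisfies~\eqref{eq:step}.
\end{proposition}

The idea is to follow the step downhill by an imaginary step of the same length straight uphill. By smoothness, we end no higher than we began. By strong convexity, this is possible only if the second slope is gentler than the first, by at least $F_w$ times that length.

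\subsection{Adding Up the Steps}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\ell_t$ be the total length of the steps in iteration $t$, so that $\|\theta^{t+1}-\theta^t\|\le\ell_t$. Using (A1), and then adding~\eqref{eq:step} over these steps, we get
\begin{equation}\label{eq:main}
r_{t+1}\;\le\;\|g(\theta^t,\theta^{t+1})\|+F_\theta\ell_t\;\le\;r_t-(F_w-F_\theta)\,\ell_t .
\end{equation}
Hence $r_t$ is non-increasing and $\sum_t\ell_t\le r_0/(F_w-F_\theta)$. The sequence $\{\theta^t\}$ has finite length, so it converges.

In Algorithm 1 we have $g(\theta^t,\theta^{t+1})=0$. In Algorithm 2 the first step of iteration $t$ has length $\alpha\|g(\theta^t,\theta^t)\|\le\ell_t\to0$. In both cases the limit $\theta^\star$ is a fixed point, by continuity. Finally, any fixed point $\theta'$ satisfies
\[
F_w\|\theta'-\theta^\star\|\le\|g(\theta^\star,\theta')\|\le F_\theta\|\theta'-\theta^\star\|
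\]
by (A2) and (A1), so $\theta'=\theta^\star$.
\end{proof}

\subsection{Rates}

Inequality~\eqref{eq:step} also yields the quantitative results of~\cite{asadi}. Put $\eta=F_\theta/F_w$. Let $q=0$ for Algorithm 1 and $q=(1-\alpha F_w)^K$ for Algorithm 2.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm}, with $\rho=\eta+(1-\eta)q<1$,
\[
r_{t+1}\le\rho\,r_t\qquad\text{and}\qquad\|\theta^{t+1}-\theta^\star\|\le\rho\,\|\theta^t-\theta^\star\|.
\]
\end{proposition}

For Algorithm 1 we have $\rho=\eta$, which is Proposition 4 of~\cite{asadi}. For Algorithm 2 with $\alpha=1/L$, their Proposition 5 has the factor $\sigma_K$ given by $\sigma_K^2=q(1-\eta^2)+\eta^2$. It follows as well, since
\[
\sigma_K^2-\rho^2=q(1-q)(1-\eta)^2\ge0 .
\]
The factor $\rho$ cannot be improved. In the example of Section~\ref{sec:example} with $\gamma<1/2$, we have $\ell_t=(1-q)r_t$ and $r_t=(1-2\gamma)|\theta^t|$, so both bounds hold with equality.

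\section{Related Work}

The framework, the two forces and the convergence statement of Theorem~\ref{thm} are due to Asadi et al.~\cite{asadi}. The monotonicity of $r_t$ is the first open question in their Section 8. We know of no earlier answer for general $K$. For $K=1$ it also follows from the contraction results below, because then $\alpha r_t=\|\theta^{t+1}-\theta^t\|$.

The closest later work is that of van der Werf, Rozada and Marques~\cite{werf}, whose main subject is stochastic updates. They assume that the inner update is a contraction in $w$ and Lipschitz in $\theta$, and compute a Lipschitz constant for the outer iteration. In our setting that constant equals $\rho$, so the distance bound in Proposition~\ref{prop:rate} is not new, and the recursion that ends Appendix~\ref{app:rates} is theirs. To obtain the convergence theorem from their argument, one must still prove that a gradient step contracts by the sharp factor $1-\alpha F_w$. The usual proofs go through co-coercivity for $H(\theta,\cdot)-\frac{F_w}{2}\|\cdot\|^2$~\cite{nesterov}, or through the spectrum of a Hessian, whose existence is not assumed here. In our proof, a three-point comparison replaces that step, and the single line~\eqref{eq:main} replaces the recursion, the geometric series and the appeal to Banach's theorem.

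The same iteration arose earlier in performative prediction. Perdomo et al.~\cite{perdomo} treat exact minimization, and Mendler-D\"unner et al.~\cite{mendler} reach the sharp threshold for gradient steps. Wood, Bianchin and Dall'Anese~\cite{wood} give the contraction argument for $K=1$, quoting the contraction of a gradient step as a standard lemma. For TD, Fellows, Smith and Whiteson~\cite{fellows} analyze target networks through averaged Jacobians. Settai, Kozuno and Ito~\cite{settai} study a continuous-time mean-field model. Like us they use a potential that does not refer to the fixed point, in their case the optimality gap for the current target.

Our ingredients have classical roots. The statement of Proposition~\ref{prop:grad} is known in the form $\|\nabla f(w^+)\|\le(1-\alpha F_w)\|\nabla f(w)\|$. Taylor, Hendrickx and Glineur~\cite[Theorem 3.2]{thg} prove a more general version from interpolation inequalities. Comparing upper and lower bounds at an auxiliary point is the device behind the textbook proof of co-coercivity~\cite[Theorem 2.1.5]{nesterov}; taking the two steps of equal length makes it give~\eqref{eq:step} directly. Bounding the distance traveled by the drop in a nonnegative potential is the idea behind Caristi's fixed-point theorem~\cite{caristi}, and path lengths of ordinary gradient descent are studied in~\cite{gupta}. Our contribution is the short proof obtained by using the gradient norm as such a potential for TD.

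\section{Open Questions}

\begin{enumerate}
\item By~\cite{thg}, inequality~\eqref{eq:step} remains true for $\alpha\le2/(L+F_w)$. Is there an equally short proof on this larger range?
\item With sampled gradients, the path can have infinite length even when the iterates converge. Does an averaged form of~\eqref{eq:main} give a simple analysis under Markovian sampling?
\end{enumerate}

\section{Conclusion}

The two forces of TD can be read as rates of change of the gradient norm per unit of distance. Training lowers the norm at rate at least $F_w$, and updating the target raises it at rate at most $F_\theta$. When $F_\theta<F_w$, one telescoping sum gives convergence, the existence of the fixed point, and the monotonicity of the gradient norm.

\appendix

\section{Proof of the Step Inequality}\label{app:steps}

Fix $\theta$ and write $f=H(\theta,\cdot)$. Both propositions assert that
\[
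\|\nabla f(w^+)\|\le\|\nabla f(w)\|-F_w\ell,\qquad\text{where }\ell=\|w^+-w\|.
\]
This is trivial if $\ell=0$, so assume $\ell>0$.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Since $\nabla f(w^+)=0$, (A2) gives $F_w\ell^2\le\langle\nabla f(w),w-w^+\rangle\le\ell\,\|\nabla f(w)\|$. Divide by $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
By (A2) and (A3), the quantity $\langle\nabla f(x+sv)-\nabla f(x),v\rangle$ lies between $sF_w\|v\|^2$ and $s\|v\|^2/\alpha$ for $s\in[0,1]$. Integrating over $s$ gives the usual bounds
\[
\frac{F_w}{2}\|v\|^2\;\le\;f(x+v)-f(x)-\langle\nabla f(x),v\rangle\;\le\;\frac{1}{2\alpha}\|v\|^2 .
\]
Let $d=w^+-w=-\alpha\nabla f(w)$. Let $u$ have the same length $\ell$ and point along $\nabla f(w^+)$, or in any direction if this gradient is zero. Applying the lower bound twice and the upper bound once,
\begin{align*}
f(w^+)-f(w)&\ge-\ell\,\|\nabla f(w)\|+\tfrac12F_w\ell^2,\\
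f(w^++u)-f(w^+)&\ge\ell\,\|\nabla f(w^+)\|+\tfrac12F_w\ell^2,\\
f(w^++u)-f(w)&\le-\frac{\langle d,d+u\rangle}{\alpha}+\frac{\|d+u\|^2}{2\alpha}=\frac{\|u\|^2-\|d\|^2}{2\alpha}=0 .
\end{align*}
The first two left sides add up to the third. Hence $\ell\,\|\nabla f(w^+)\|-\ell\,\|\nabla f(w)\|+F_w\ell^2\le0$. Divide by $\ell$.
\end{proof}

\section{Proof of the Rates}\label{app:rates}

Nothing in this section is used for Theorem~\ref{thm}.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For Algorithm 2, (A2) and (A3) force $F_w\le L$, so $0\le1-\alpha F_w<1$. Thus $0\le q<1$ and $\rho<1$ for both algorithms.

\emph{Gradient norm.} Let $s=\|g(\theta^t,\theta^{t+1})\|$. An exact step makes the gradient zero, and by~\eqref{eq:step} a gradient step multiplies its norm by at most $1-\alpha F_w$. So $s\le q\,r_t$. Adding~\eqref{eq:step} over the iteration gives $F_w\ell_t\le r_t-s$. The first inequality in~\eqref{eq:main} now yields
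\[
r_{t+1}\le s+\eta(r_t-s)=\eta\,r_t+(1-\eta)s\le\rho\,r_t .
\]

\emph{Distance.} Let $f=H(\theta^t,\cdot)$ and $e=\|\theta^t-\theta^\star\|$. By (A1), $\|\nabla f(\theta^\star)\|\le F_\theta e$. For Algorithm 1, Proposition~\ref{prop:exact} with $w=\theta^\star$ gives $F_w\|\theta^{t+1}-\theta^\star\|\le F_\theta e$, as required.

For Algorithm 2, let $T(w)=w-\alpha\nabla f(w)$. Given $x$ and $y$, the function
\[
\tilde f(w)=f(w)+\alpha^{-1}\langle T(x)-y,\,w\rangle
\]
also satisfies (A2) and (A3), and it has $\alpha\nabla\tilde f(x)=x-y$ and $\alpha\nabla\tilde f(y)=T(x)-T(y)$. Its gradient step from $x$ therefore lands at $y$, and Proposition~\ref{prop:grad} gives
\[
\|T(x)-T(y)\|\le(1-\alpha F_w)\|x-y\|.
\]
Since $\|T(\theta^\star)-\theta^\star\|\le\alpha F_\theta e=\alpha F_w\eta e$, the triangle inequality shows that, for every $w$,
\[
\|T(w)-\theta^\star\|-\eta e\le(1-\alpha F_w)\bigl(\|w-\theta^\star\|-\eta e\bigr).
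\]
Applying this $K$ times from $w=\theta^t$ gives $\|\theta^{t+1}-\theta^\star\|\le\eta e+q(1-\eta)e=\rho e$.
\end{proof}

\end{document}
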